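# Certifying a Dataset From the Topology of Its Cover: A Converse to the Niyogi–Smale–Weinberger Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a dataset is dense in a manifold, the union of small balls around it has the homotopy type of that manifold. We ask whether the converse holds, with no assumption on how the data was obtained, and settle the question for closed surfaces in any codimension. The converse holds for every surface except the spheres that are not round. More precisely, let the surface have reach $\mu$, and let the balls have radius $\rho\le c_0\mu$ for an absolute constant $c_0$. If two degree-one cohomology classes of the union have a nonzero cup product, then the dataset is $(\rho+\rho^3/\mu^2)$-dense. Betti numbers cannot replace the cup product. In any dimension they certify density only for curves and round spheres, and on every other manifold they are reproduced by boundedly many points in a region of diameter $O(\rho)$.

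## 1 Introduction

A model trained on scarce data is only reliable on the part of the instance space that the data reaches. When that space is an unknown manifold, it is not obvious how to tell from the data whether a region has been missed.

Topology offers a candidate test. Niyogi, Smale and Weinberger [18] proved that the union of small balls around a dense sample, which we call its *cover*, is homotopy equivalent to the manifold. In his analysis of the data expansion algorithm Agora, de Wynter [12] proposes an equivalence: the cover has the homology of the manifold if and only if the dataset is learnable. His argument compares two sample size bounds for random data. It does not determine what the topology of a *given* cover says about the dataset that produced it. That is the relevant question for expanded datasets, whose points are chosen adaptively.

We therefore ask: **if the cover of a dataset has the topology of the manifold, must the dataset be dense?**

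The answer would be immediate if the cover were a subset of the manifold, since a proper open subset has no top-dimensional homology. But the balls live in the ambient space, where they can enclose cavities that the manifold does not have.

### 1.1 Contributions

#### 1.1.1 A Converse for Surfaces

Theorem 1 shows that, on a surface, these cavities are invisible to cup products. For every surface other than a sphere, this gives

$$D\text{ is }\rho\text{-dense}\ \Longrightarrow\ \text{the cover has a nonzero cup product on }H^1\ \Longrightarrow\ D\text{ is }(\rho+\rho^3/\mu^2)\text{-dense}.$$

The middle condition involves one complex at one radius, and is decided by linear algebra on its 2-skeleton. We assume nothing about the number of points, their separation, or the ambient dimension.

#### 1.1.2 Limits of Topological Certificates

Theorem 2 determines, in all dimensions, the manifolds whose Betti numbers certify density. Together with Theorem 1 it completes the classification for surfaces. Proposition 1 shows that, from dimension three on, even the homotopy type fails for many manifolds with nontrivial cup products. Table 1 collects these results.

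| Manifold | Betti numbers certify density | Homotopy type certifies density |
|---|---|---|
| Curve or round sphere | Yes | Yes |
| Surface that is not a topological sphere | No | Yes |
| Non-round sphere $\Sigma$ of dimension at least 2 | No | No |
| Product of such a $\Sigma$ with any manifold | No | No |

*Table 1: What the cover certifies at small radii.*

### 1.2 Outline

Section 2 discusses earlier work, and Section 3 fixes notation and states the problem. Section 4 proves the converse for surfaces, Section 5 gives the negative results, and Section 6 lists what remains open. The longer proofs of supporting results are in the appendices.

## 2 Related Work

### 2.1 Manifold Reconstruction

The sampling condition of [18] has been sharpened several times, for example by Kim et al. [17] and, with tight constants, by Attali et al. [3]. Arnal et al. [2] describe the persistence diagram of a dense sample. These results take density as their hypothesis. Tightness there means that some sparser sample has the wrong topology, whereas we need every sparser sample to have it.

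### 2.2 Homology and Coverage

Homological tests for coverage were introduced by de Silva and Ghrist [11]. Adams et al. [1] use the fact that small intrinsic balls have no top homology unless they cover. The closest work for ambient balls that we know of is by Brahme and Ott [8], who give conditions under which an inclusion between two different Čech complexes vanishes on top homology.

Our Lemma 1 is a two-complex statement of this kind, and we claim no novelty for it. It does not constrain the homotopy type of a single cover, since a spurious class may be alive at the radius one is looking at. Theorem 1 does.

### 2.3 Slivers and Planar Complexes

Nearly flat simplices with nearly cospherical vertices, or *slivers*, are a familiar obstacle in manifold reconstruction [10], and our negative results are built from them. Bobrowski and Mukherjee [6, Section 4] remark that a union of small balls retracts onto a subset of the manifold, while Goel et al. [15] note that homology in higher degrees may be possible. Lemma 5 shows that such a retraction cannot exist for all datasets. For the relation between coverage and homology of random samples on a flat torus, see Bobrowski [5].

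Chambers et al. [9] proved that Rips complexes of planar sets have free fundamental group. They also showed that an arbitrarily small uncertainty in the distances destroys this property. Planar conclusions therefore need not survive a perturbation. Our estimates must be uniform over all scales below $\rho$, because two balls can overlap by much less than the error caused by curvature.

## 3 Background: Notation and Definitions

### 3.1 Notation

Let $\mathcal X\subset\mathbb R^m$ be a compact, connected, smooth submanifold without boundary, of dimension $d\ge1$ and reach $\mu$. Write $\pi$ for the nearest-point projection onto $\mathcal X$. A *dataset* is a nonempty finite set $D\subset\mathcal X$. Its cover is $U_r(D)=\bigcup_{p\in D}\mathcal B_r(p)$, where the balls are open and Euclidean. We say that $D$ is *$r$-dense* if $\mathcal X\subset U_r(D)$. Homology and cohomology have coefficients in $\mathbb F_2$, and

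$$\rho_+=\rho+\rho^3/\mu^2 .$$

We use three groups of standard facts.

**Enclosing balls.** Let $R(\sigma)$ and $z_\sigma$ be the radius and center of the smallest closed ball containing a finite set $\sigma$. The center is a convex combination of points of $\sigma$ on the boundary of that ball. Consequently, for all $y$,

$$\max_{p\in\sigma}|p-y|^2\ge R(\sigma)^2+|y-z_\sigma|^2,\qquad R(\sigma)^2=\max_\lambda\Big(\sum\lambda_p|p|^2-\Big|\sum\lambda_pp\Big|^2\Big),\tag{1}$$

where $\lambda$ ranges over probability vectors on $\sigma$.

**Nerves.** The Čech complex $K_r$ consists of the sets $\sigma\subset D$ with $R(\sigma)<r$. Its alpha subcomplex $\mathrm{Del}_r$ consists of those $\sigma$ for which some $y$ satisfies $|y-p|=\operatorname{dist}(y,D)<r$ for all $p\in\sigma$. By the nerve theorem, $K_r\simeq U_r(D)$ compatibly with inclusions, and $\mathrm{Del}_r\hookrightarrow K_r$ is a homotopy equivalence [4, 13].

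**Reach.** For $p,q\in\mathcal X$, Federer [14, Theorem 4.18] and Boissonnat et al. [7] give, respectively,

$$\operatorname{dist}(q-p,T_p\mathcal X)\le\frac{|q-p|^2}{2\mu},\qquad \sin\frac{\angle(T_p\mathcal X,T_q\mathcal X)}2\le\frac{|q-p|}{2\mu}.\tag{2}$$

### 3.2 Problem Statement

Repeating a data point changes empirical error rates but does not change the cover. No invariant of the cover can therefore guarantee that empirical and true errors are close. What it might guarantee is density.

**Definition 1.** A topological invariant *certifies density* on $\mathcal X$ if, for all sufficiently small $\rho$, every dataset $D$ for which $U_\rho(D)$ and $\mathcal X$ share that invariant is $\rho_+$-dense.

The choice of $\rho_+$ will not matter for the negative results, whose datasets miss a region of fixed size.

## 4 Correctness of the Certificate

This section is devoted to our main result.

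**Theorem (1, Informal).** *On a surface, the cover of a dataset that is not $\rho_+$-dense has no nonzero cup products on $H^1$.*

### 4.1 Outline of the Proof

If $D$ is not dense, every 2-cycle of the cover dies by radius $\rho_+$ (Lemma 1). It is then a sum of boundaries of slivers. These slivers can form long chains, so the cycle need not be small. The main technical step cuts the chains.

**Lemma (4, Informal).** *If $D$ is not $\rho_+$-dense, every 2-cycle is homologous to a sum of cycles, each with its vertices near one circle of radius $\rho$.*

A long chain of slivers runs between two rows of balls that barely touch. Lemma 3 shows that the two rows cannot be joined along two separate long seams, which is what allows the cut. Lemma 2 shows that points near one circle span a complex with free fundamental group, so cup products vanish on each piece. Both lemmas work by examining an extremal overlap of two balls, in the manner of the point-picking arguments of geometric analysis.

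### 4.2 Supporting Lemmas

**Lemma 1.** *Let $\rho\le\mu/2$. Then $\pi(\mathcal B_\rho(p))\subset\mathcal B_{\rho_+}(p)$ for all $p\in\mathcal X$. If $D$ is not $\rho_+$-dense, the map $H_d(K_\rho)\to H_d(K_{\rho_+})$ is zero.*

*Proof.* Let $y\in\mathcal B_\rho(p)$, $x=\pi(y)$ and $t=|y-x|<\rho$. If $|x-p|\ge\rho_+$, then (2) gives

$$|y-p|^2\ge|x-p|^2(1-t/\mu)+t^2\ge\rho_+^2(1-t/\mu)+t^2\ge\rho_+^2-\frac{\rho_+^4}{4\mu^2}\ge\rho^2,$$

a contradiction. Hence the straight-line homotopy deforms the inclusion $U_\rho(D)\to U_{\rho_+}(D)$ to a map through $\mathcal X\cap U_{\rho_+}(D)$. If $D$ is not $\rho_+$-dense, this is a proper open subset of $\mathcal X$, and its $H_d$ vanishes. ∎

For Lemmas 2–4 we take $d=2$ and rescale so that $\rho=1$. Write $K=K_1$ and $\epsilon=1/\mu$, so that $\rho_+=1+\epsilon^2$. We fix a small absolute constant $\eta$, and take

$$\delta=\eta^3,\qquad \ell=\delta^2,\qquad \epsilon\le\ell^3 .$$

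All constants implied by $O(\cdot)$ are absolute and independent of $\eta$, and $\eta$ is chosen small in terms of them.

By (2), for every $y$ there is a two-dimensional linear subspace $\Pi$ such that

$$\operatorname{dist}(p-q,\Pi)=O(\epsilon)\,|p-q|\qquad\text{for all }p,q\in\mathcal X\cap\mathcal B_5(y).\tag{3}$$

This remains true if $\Pi$ is tilted by $O(\epsilon)$.

For an ordered edge $e=(a,b)$ of $K$, define its midpoint, half-vector, *radius* and *lens* by

$$o=\frac{a+b}2,\qquad h=\frac{a-b}2,\qquad r=\sqrt{1-|h|^2},\qquad \Lambda(e)=\mathcal B_1(a)\cap\mathcal B_1(b).$$

Writing $f_p(x)=|x-p|^2-1$, we have

$$f_a(x)+f_b(x)=2\big(|x-o|^2-r^2\big),\tag{4}$$

so $\Lambda(e)\subset\mathcal B_r(o)$. Moreover, if $w\perp h$ and $|w|<r$, then

$$o+th+w\in\mathcal B_1(a)\ \text{ for }0\le t\le1,\qquad o+th+w\in\mathcal B_1(b)\ \text{ for }-1\le t\le0.\tag{5}$$

For a second edge $e'=(a',b')$ we use primes, and set $\xi=o'-o$ and $\nu=h'-h$. Thus $a'=a+\xi+\nu$ and $b'=b+\xi-\nu$.

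**Definition 2.** A point $y\in\mathbb R^m$ is a *hub* if $\operatorname{dist}(y,D)\ge1$ and $y$ is within $2\epsilon$ of the convex hull of $D\cap\mathcal B_{1+\epsilon^2}(y)$. We write $K[y]$ for the subcomplex of $K$ induced on $D\cap\mathcal B_{1+2\delta}(y)$.

By (3), all hubs and data points within distance $3$ of a hub $y$ lie within $O(\epsilon)$ of $y+\Pi$.

**Lemma 2.** *For every hub $y$, each component of $K[y]$ has free fundamental group.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *Let $n,g$ be an orthonormal basis of a plane $\Pi$ satisfying (3) at $y$, and put $s(x)=\langle x-y,g\rangle$. Let $A,B\subset D$ lie within $O(\ell)$ of $y+n$ and $y-n$, respectively. Suppose that every edge of $K$ between $A$ and $B$ has radius $O(\ell^2)$. Then at most one component of $U_1(A)\cap U_1(B)$ meets both $\{s\le-\ell/2\}$ and $\{s\ge\ell/2\}$.*

*Proof.* See Appendix B. ∎

### 4.3 Proof of the Main Technical Lemma

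**Lemma 4.** *If $D$ is not $(1+\epsilon^2)$-dense, then $H_2(K)$ is spanned by the images of the groups $H_2(K[y])$, where $y$ ranges over hubs.*

*Proof.* We identify sets of simplices with chains, and call a simplex *missing* if it is not in $K$.

**Step 1: reduction to slivers.** Represent a given class by a cycle in $\mathrm{Del}_1$. By Lemma 1 it bounds a 3-chain in $\mathrm{Del}_{1+\epsilon^2}$. Discard the tetrahedra of this chain that lie in $K$. The class is then represented by a cycle $z=\partial\mathcal T$ of $K$, where $\mathcal T$ is a set of missing tetrahedra. In particular, every missing triangle lies in an even number of members of $\mathcal T$.

Each $\sigma\in\mathcal T$ has a *center* $y_\sigma$ with

$$1\le R(\sigma)\le|y_\sigma-p|=\operatorname{dist}(y_\sigma,D)<1+\epsilon^2\qquad(p\in\sigma).$$

If $\varphi\subset\sigma$ is missing, (1) gives $|y_\sigma-z_\varphi|<2\epsilon$. So every center is a hub, and *two tetrahedra sharing a missing face have centers within $4\epsilon$*. Let $Y$ be the set of centers.

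**Step 2: the centers lie near a line.** Let $y=y_\sigma$, and let $y'\in Y$ with $|y'-y|\le1$. Since $|p-y'|\ge1$,

$$2\langle p-y,\,y'-y\rangle\le|y'-y|^2+3\epsilon^2\qquad(p\in\sigma).\tag{6}$$

Write $z_\sigma=\sum\lambda_pp$ as a convex combination, and choose $p_0$ with $\lambda_{p_0}\ge1/4$. The $\lambda$-average of $\langle p-y,y'-y\rangle$ is at least $-2\epsilon$. With (6), this gives $|\langle p_0-y,y'-y\rangle|=O(|y'-y|^2+\epsilon)$. Choose an orthonormal basis $n,g$ of $\Pi$ with $n=p_0-y+O(\epsilon)$. Then

$$\operatorname{dist}(y',\,y+\mathbb Rg)=O(|y'-y|^2+\epsilon).\tag{7}$$

**Step 3: cutting into pieces.** Let $y_1,\dots,y_k$ be a maximal $\delta$-separated subset of $Y$. Partition $\mathcal T$ into pieces $\mathcal T_i$ by assigning each tetrahedron to a point $y_i$ nearest its center.

Suppose that a missing triangle lies in some $\sigma\in\mathcal T_i$ and also in a member of $\mathcal T_j$, with $j\ne i$. Put $y=y_\sigma$, take $n,g$ from Step 2, and let $s(x)=\langle x-y,g\rangle$. By (7), $Y\cap\mathcal B_{4\delta}(y)$ is within $O(\delta^2)$ of a line.

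The distances from $y$ to $y_i$ and to $y_j$ differ by at most $8\epsilon$. After possibly reversing $g$, we therefore have

$$s(y_i)=-t+O(\delta^2),\qquad s(y_j)=t+O(\delta^2),\qquad t=|y-y_i|\in[\delta/2-4\epsilon,\ \delta].$$

Any other point of the separated set is at least as far from $y$ as $y_i$ is. If it lies in $\mathcal B_{4\delta}(y)$, separation forces it to have $|s|\ge t+\delta-O(\delta^2)$.

Let $\mathcal W$ be the set of tetrahedra of $\mathcal T$ with center in $\mathcal B_{\delta/3}(y)$. Call $\mathcal S\subset\mathcal W$ a *splitting* if it contains all members whose center has $s\le-\delta/5$, and none whose center has $s\ge\delta/5$. The estimates above show the following.

- We have $\mathcal W\subset\mathcal T_i\cup\mathcal T_j$, and $\mathcal W\cap\mathcal T_i$ is a splitting.
- If a missing triangle is shared by $\mathcal T_i$ and $\mathcal T_j$, all its tetrahedra have centers within $O(\delta^2)$ of $y$.

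In particular, no missing triangle is shared by three pieces. Let $M_{ij}=M_{ji}$ be the sum of the missing triangles that occur an odd number of times in both $\mathcal T_i$ and $\mathcal T_j$. The missing part of $\partial\mathcal T_i$ is then $\sum_{j\ne i}M_{ij}$.

**Step 4: moving a cut.** We will prove that

$$\partial M_{ij}\text{ bounds a 2-chain of }K\text{ on the vertices of }\mathcal W.\tag{8}$$

Call a missing face *inner* if all tetrahedra of $\mathcal T$ containing it belong to $\mathcal W$. If a missing face is not inner, then the members of $\mathcal W$ containing it have $|s|>\delta/4$, all with the same sign.

For a splitting $\mathcal S$, let $M(\mathcal S)$ be the sum of the inner missing triangles of $\partial\mathcal S$. Each of them lies in a member of $\mathcal S$ and, by parity, in a member of $\mathcal W\setminus\mathcal S$. We have $M_{ij}=M(\mathcal W\cap\mathcal T_i)$.

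The cycle $\partial M(\mathcal S)$ lies in $K$. Indeed, a missing edge of a triangle of $M(\mathcal S)$ lies in tetrahedra on both sides of the splitting, so it is inner. All triangles containing it are then missing and inner. Its coefficient in $\partial M(\mathcal S)$ therefore equals its coefficient in $\partial\partial\mathcal S=0$.

If $\mathcal S'$ is another splitting, all missing faces of members of $\mathcal S+\mathcal S'$ are inner. Hence

$$\partial M(\mathcal S)+\partial M(\mathcal S')=\partial G,\tag{9}$$

where $G$ is the part of $\partial(\mathcal S+\mathcal S')$ that lies in $K$. It thus suffices to prove (8) for any one splitting.

**Step 5: filling a cut.** Suppose some interval of length $5\epsilon$ in $[-\delta/5,\delta/5]$ contains the $s$-coordinate of no center from $\mathcal W$. Splitting there gives $M(\mathcal S)=0$, and (8) follows.

Otherwise, by (7), for every $|t|\le\delta/6$ there is a center $y(t)$ with

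$$s(y(t))=t+O(\epsilon),\qquad y(t)=y+tg+O(t^2+\epsilon).$$

Let $V$ be the set of vertices of those $\sigma'\in\mathcal W$ with $|s(y_{\sigma'})|\le2\ell$. For $p\in\sigma'$, apply (6) at $y_{\sigma'}$ with $y'=y(3\ell)$ and with $y'=y(-3\ell)$. This gives $\langle p-y_{\sigma'},g\rangle=O(\ell)$. As $p-y$ has length $1+O(\ell)$ and is within $O(\epsilon)$ of $\Pi$, we get $p=y\pm n+O(\ell)$. Write $V=A\cup B$ according to the sign.

An edge between $A$ and $B$ has $o=y+O(\ell)$ and $h=n+O(\ell)$. The vector $y(s(o))-o$ equals $O(\ell)\,n+O(\epsilon)$. It therefore has the form $th+w$ with $t=O(\ell)$, $w\perp h$ and $|w|=O(\ell^2)$. Centers lie outside all the unit balls, so (5) forces $r\le|w|=O(\ell^2)$. Lemma 3 now applies to $A$ and $B$.

Let $\mathcal S_\pm$ consist of the members of $\mathcal W$ whose center has $s\le\pm\ell$. By (9), the cycles $\partial M(\mathcal S_-)$ and $\partial M(\mathcal S_+)$ are homologous in the subcomplex of $K$ induced on $V$. If $A$ or $B$ is empty, this subcomplex is a simplex and we are done. Otherwise $U_1(A)$ and $U_1(B)$ are star-shaped, and the Mayer–Vietoris sequence gives an injection

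$$H_1\big(U_1(V)\big)\hookrightarrow H_0\big(U_1(A)\cap U_1(B)\big).$$

It sends a cycle to the sum of the components containing the lenses of its $A$–$B$ edges. Every element of its image involves an even number of components.

Each $A$–$B$ edge of $\partial M(\mathcal S_\pm)$ belongs to a tetrahedron whose center has $s=\pm\ell+O(\epsilon)$. By (4), its lens lies within $O(\ell^2)$ of that center. So every component in the common image of the two cycles meets both $\{s\le-\ell/2\}$ and $\{s\ge\ell/2\}$. By Lemma 3 there is at most one such component, and by parity there is none. Both cycles bound, which proves (8).

**Step 6: assembling.** Choose chains $F_{ij}=F_{ji}$ as in (8), with $F_{ij}=0$ when $M_{ij}=0$. Then

$$z_i=\partial\mathcal T_i+\sum_{j\ne i}(M_{ij}+F_{ij})$$

is a cycle of $K$ whose vertices are within $1+2\delta$ of $y_i$. Since $z=\sum_iz_i$, the lemma follows. ∎

### 4.4 Proof of Theorem 1

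**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal X\subset\mathbb R^m$ be a closed connected smooth surface of reach $\mu$, let $0<\rho\le c_0\mu$, and let $D\subset\mathcal X$ be finite. If $\alpha\smile\beta\ne0$ for some $\alpha,\beta\in H^1(U_\rho(D);\mathbb F_2)$, then $D$ is $\rho_+$-dense. Conversely, if $D$ is $\rho$-dense and $\mathcal X$ is not homeomorphic to a sphere, such classes exist.*

*Proof.* Take $c_0=\ell^3$, and suppose $D$ is not $\rho_+$-dense. By Lemma 2, on each component of each $K[y]$ the classes $\alpha$ and $\beta$ are pulled back from the same graph, namely the classifying space of a free group. Their product therefore vanishes on $K[y]$. By Lemma 4 it vanishes on all of $H_2(K)$, and so it is zero.

If $D$ is $\rho$-dense, then $\pi$ retracts $U_\rho(D)$ onto $\mathcal X$, so $\pi^*$ is an injective ring homomorphism. A closed surface other than a sphere has $H^1\neq0$, and its cup product is nondegenerate by Poincaré duality. ∎

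In terms of learning, the certificate reads as follows.

**Corollary 1.** *Let $\mathcal X$, $\rho$ and $D$ be as in Theorem 1, and suppose that the cup product on $H^1(U_\rho(D))$ is nonzero. For every concept $c\colon\mathcal X\to\{0,1\}$, the nearest-neighbor rule trained on $D$ is correct at every $x$ such that $c$ is constant on $\mathcal X\cap\mathcal B_{\rho_+}(x)$.*

*Proof.* The nearest neighbor of $x$ lies in that ball. ∎

## 5 Limits of Topological Certificates

We return to arbitrary $d$ and $\rho$. A *round sphere* is a metric $d$-sphere in a $(d+1)$-dimensional affine subspace. The negative results rest on one sliver.

**Lemma 5.** *Suppose $d\ge2$ and $\mathcal X$ is not a round sphere. There are $x\in\mathcal X$ and distinct unit vectors $u_1,\dots,u_{d+2}\in T_x\mathcal X$ with the following property. For all small $\rho$, there is a set $\sigma\subset\mathcal X$ of points $p_i=x+\rho u_i+O(\rho^2)$ such that $R(\sigma)>\rho$, while $R(\varphi)<\rho$ for every proper face $\varphi$. In particular, $U_\rho(\sigma)\simeq S^d$.*

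*Proof.* A closed connected totally umbilic submanifold of dimension at least two is a round sphere [19, Chapter 7]. So at some $x$ the function $v(u)=\frac12\mathrm{II}_x(u,u)$ is not constant on the unit tangent sphere, where $\mathrm{II}$ is the second fundamental form. Being even, it is not affine either.

Let $u_1,\dots,u_{d+1}$ be the vertices of a regular simplex. Choose $u_{d+2}$ where $v$ differs from its affine interpolant at these vertices. With $v_i=v(u_i)$, the points $(u_i,v_i)$ span a $(d+1)$-simplex.

Take a strictly positive probability vector $\lambda^*$ with $\sum\lambda_i^*u_i=0$, and put $\bar v=\sum\lambda_i^*v_i$. The point $(0,\bar v)$ lies in the relative interior of that simplex. Fix $\kappa>0$ smaller than its squared distance to the relative boundary.

Let $p_i$ be the point of $\mathcal X$ near $x$ with tangent component $\rho c_iu_i$, where $c_i>0$ and $c_i^2=1+\rho^2(\kappa-|v_i-\bar v|^2)$. Its normal component is $\rho^2(v_i+O(\rho))$. By (1), for every face $\varphi\subset\sigma$,

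$$\frac{R(\varphi)^2-\rho^2}{\rho^4}=\max_{\lambda\text{ on }\varphi}\Big(\kappa-\Big|\sum\lambda_iv_i-\bar v\Big|^2-\rho^{-2}\Big|\sum\lambda_ic_iu_i\Big|^2\Big)+o(1).$$

For $\varphi=\sigma$, the choice $\lambda^*$ gives $\kappa+o(1)>0$. For a proper face, replace $\rho^{-2}$ by $1$. The resulting upper bound is negative for small $\rho$ by the choice of $\kappa$. ∎

**Theorem 2.** *The mod 2 Betti numbers certify density on $\mathcal X$ if and only if $\mathcal X$ is a curve or a round sphere. For any other $\mathcal X$ there is a constant $C$ such that, for all small $\rho$, some dataset with at most $C$ points and diameter at most $C\rho$ has a cover with the Betti numbers of $\mathcal X$.*

*Proof.* See Appendix C. ∎

**Corollary 2.** *On a closed connected smooth surface in $\mathbb R^m$, the homotopy type certifies density if and only if the surface is either a round sphere or not homeomorphic to a sphere. The same holds for the mod 2 cohomology ring.*

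*Proof.* Apply Theorem 1 to surfaces other than spheres, Theorem 2 to round spheres, and Lemma 5 to the remaining spheres. ∎

In higher dimensions, spheres are no longer the only exceptions.

**Proposition 1.** *Let $\mathcal X=\Sigma\times N\subset\mathbb R^{m_1}\times\mathbb R^{m_2}$, where $\Sigma$ is a non-round embedded sphere of dimension at least two, and $N$ is any closed connected submanifold. There is $x\in\Sigma$ such that, for all small $\rho$, some dataset within $O(\rho)$ of $\{x\}\times N$ has a cover homotopy equivalent to $\mathcal X$.*

*Proof.* See Appendix D. ∎

## 6 Concluding Remarks

The Betti numbers of a cover are, with two exceptions, no guarantee that a dataset reaches the whole instance space. On a surface the cup product repairs this, and determines density up to a relative error of $\rho^2/\mu^2$. The guarantee holds for arbitrary datasets, so it applies to the output of any expansion procedure whose points stay on the manifold. We have not treated points off the manifold, nor optimized $c_0$.

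We have not classified the manifolds of dimension at least three whose homotopy type certifies density. Every counterexample in Proposition 1 has a spherical factor. This suggests asking whether the converse holds for all aspherical manifolds, starting with the three-torus.

## References

1. H. Adams, F. Frick, S. Majhi, N. McBride. Hausdorff vs Gromov–Hausdorff distances. arXiv:2309.16648.
2. C. Arnal, D. Cohen-Steiner, V. Divol. Wasserstein convergence of Čech persistence diagrams for samplings of submanifolds. NeurIPS (2024).
3. D. Attali, H. Dal Poz Kouřimská, C. Fillmore, I. Ghosh, A. Lieutier, E. Stephenson, M. Wintraecken. Tight bounds for the learning of homotopy à la Niyogi, Smale, and Weinberger for subsets of Euclidean spaces and of Riemannian manifolds. arXiv:2206.10485.
4. U. Bauer, M. Kerber, F. Roll, A. Rolle. A unified view on the functorial nerve theorem and its variations. Expo. Math. 41 (2023).
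5. O. Bobrowski. Homological connectivity in random Čech complexes. arXiv:1906.04861.
6. O. Bobrowski, S. Mukherjee. The topology of probability distributions on manifolds. arXiv:1307.1123.
7. J.-D. Boissonnat, A. Lieutier, M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. J. Appl. Comput. Topol. 3 (2019).
8. P. Brahme, W. Ott. Gromov–Hausdorff versus Hausdorff distances for Euclidean submanifolds with positive reach. arXiv:2610.40286.
9. E. Chambers, V. de Silva, J. Erickson, R. Ghrist. Vietoris–Rips complexes of planar point sets. Discrete Comput. Geom. 44 (2010).
10. S.-W. Cheng, T. Dey, E. Ramos. Manifold reconstruction from point samples. SODA (2005).
11. V. de Silva, R. Ghrist. Coverage in sensor networks via persistent homology. Algebr. Geom. Topol. 7 (2007).
12. A. de Wynter. An algorithm for learning representations of models with scarce data. arXiv:2010.07990.
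13. H. Edelsbrunner. The union of balls and its dual shape. Discrete Comput. Geom. 13 (1995).
14. H. Federer. Curvature measures. Trans. Amer. Math. Soc. 93 (1959).
15. A. Goel, K. D. Trinh, K. Tsunoda. Strong law of large numbers for Betti numbers in the thermodynamic regime. arXiv:1805.05032.
16. K. Grove. Critical point theory for distance functions. Proc. Sympos. Pure Math. 54 (1993).
17. J. Kim, J. Shin, F. Chazal, A. Rinaldo, L. Wasserman. Homotopy reconstruction via the Čech complex and the Vietoris–Rips complex. SoCG (2020).
18. P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. Discrete Comput. Geom. 39 (2008).
19. M. Spivak. *A Comprehensive Introduction to Differential Geometry*, Vol. IV. Publish or Perish.

## Appendices

### A Proof of Lemma 2

Every vertex of $K[y]$ has the form $p=y+u(p)+O(\delta)$, with $u(p)$ on the unit circle of $\Pi$. Let $L$ be the complex of vertex sets whose directions lie in a closed arc of length $\pi-\eta$.

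If $u_0$ is the midpoint of such an arc, these vertices are within $\cos(\eta/2)+O(\delta)<1$ of $y+\sin(\eta/2)u_0$. So $L\subset K[y]$. Also, $L$ is the nerve of the arcs of length $\pi-\eta$ centered at the points $u(p)$. Hence $L$ has contractible components or is homotopy equivalent to a circle. An edge loop in $L$ is null-homotopic if its total angular displacement is $0$, and generates $\pi_1(L)$ if the displacement is $\pm2\pi$.

Call an edge of $K[y]$ *long* if it is not in $L$. Its directions are within $\eta$ of being antipodal, so it has $o=y+O(\eta)$ and $r=O(\eta)$. A triangle has at most two long edges. Divide the long edges into the equivalence classes generated by sharing a triangle of $K[y]$. Call a class *anchored* if one of its edges lies in a triangle with no other long edge.

**Claim.** *In a class that is not anchored, all edges run between two sets $A,B$ of diameter $O(\eta)$.*

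*Proof.* Let $e=(a,b)$ have the largest radius $r$ in the class. Follow any chain of edges $e'$ from $e$ in which consecutive edges share a triangle. Order each new edge so that the shared vertex keeps its position.

Consecutive lenses meet, so in one step $\xi$ changes by less than $2r$. The vector $\nu$ changes by the same amount, since only one endpoint moves. Thus $\Phi=|\nu|-2|\xi|$ starts at $0$ and changes by less than $6r$ per step. We always have $|\xi|=O(\eta)$, so it suffices to prove that $\Phi<100r$ throughout.

If not, some $e'$ in the class satisfies

$$2|\xi|+100r\le|\nu|\le2|\xi|+106r.\tag{10}$$

Then $a'=a+O(\eta)$ and $b'=b+O(\eta)$. We first show that

$$f_{a'},f_{b'}\ge-2r^2\ \text{ on }\Lambda(e),\qquad f_a,f_b\ge-2r^2\ \text{ on }\Lambda(e').\tag{11}$$

Suppose $x\in\Lambda(e)$ and $f_{a'}(x)<0$. Then $\{a,a',b\}$ is a simplex in which $aa'$ is not a long edge. As the class is not anchored, $(a',b)$ belongs to it, and so has radius at most $r$. By (4), $f_{a'}(x)\ge f_{a'}(x)+f_b(x)\ge-2r^2$. The other three inequalities follow in the same way.

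Evaluating (11) at $o$ and $o'$ gives

$$2|\langle\xi,h'\rangle|\le|\xi|^2+2r^2,\qquad 2|\langle\xi,h\rangle|\le|\xi|^2+2r^2,$$

and hence $|\langle\xi,\nu\rangle|\le|\xi|^2+2r^2$. We also have $2\langle\nu,h\rangle=r^2-r'^2-|\nu|^2$. By (10), the components of both $\xi$ and $\nu$ along $h$ are therefore $O(|\nu|^2)=O(\eta)|\nu|$.

Tilt $\Pi$ so that it contains $h$. By (3), applied to $a'-a$ and $b'-b$, both $\xi$ and $\nu$ are within $O(\epsilon)|\nu|$ of $\Pi$. Since $\Pi$ is two-dimensional, they are both within $O(\eta)|\nu|$ of the *same line* $\Pi\cap h^\perp$. It follows that

$$|\xi||\nu|\le|\xi|^2+2r^2+O(\eta)|\nu|^2 .$$

Substituting (10) yields $|\xi|^2+100r|\xi|\le2r^2+O(\eta)(|\xi|^2+r^2)$, and so $|\xi|\le r$.

Let $w$ have length $r/2$ and point along the component of $\nu$ orthogonal to $h$. Then $o\pm w\in\Lambda(e)$ and $\langle h',w\rangle\ge r|\nu|/4\ge25r^2$. Consequently

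$$f_{a'}(o+w)+f_{b'}(o-w)=2|\xi|^2-2r'^2-4\langle h',w\rangle+2|w|^2\le-97r^2,$$

which contradicts (11). ∎

We now add the remaining edges and triangles of $K[y]$ to $L$.

For an anchored class, first add an anchoring triangle together with its long edge. Add each further edge of the class together with a triangle joining it to an earlier one. These are elementary expansions. The resulting retraction sends each of these long edges to a path in $L$ with displacement within $\eta$ of $\pm\pi$. Indeed, that displacement is always within $\eta$ of an odd multiple of $\pi$. It has absolute value below $2\pi$ for the first edge, and it changes by less than $2\eta$ at each step.

For a class that is not anchored, add one edge $e$ as a new 1-cell, and add the others by elementary expansions. The sets $A,B$ of the claim are simplices of $L$. Each edge of the class retracts to a path in $A$, followed by $e$, followed by a path in $B$. Every remaining triangle with an edge in this class therefore has null-homotopic boundary.

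The boundary of any other triangle retracts to a loop in $L$ whose displacement has absolute value at most $3(\pi+\eta)<4\pi$. Such a loop is trivial or generates $\pi_1(L)$.

Each fundamental group of $K[y]$ is thus obtained from a trivial or infinite cyclic group by possibly killing its generator, and by adjoining free generators. It is free. ∎

### B Proof of Lemma 3

Assume that some component meets both regions. Then some lens meets $\{s=0\}$, and its edge has $|s(o)|<r$. Choose the edge $e=(a,b)\in A\times B$ that maximizes $r-|s(o)|/10$. The maximum is positive, so $s(o)=O(\ell^2)$. Every other edge $e'\in A\times B$ satisfies

$$r'\le r+|o'-o|/10.\tag{12}$$

Let $g_e=g+O(\ell)$ be the unit vector in $\operatorname{span}(h,g)$ orthogonal to $h$. The plane $\Pi_e=\operatorname{span}(h,g_e)$ is an $O(\epsilon)$ tilt of $\Pi$, so it satisfies (3).

All lenses lie within $O(\ell)$ of $y$. On them, $\langle x-o,g_e\rangle=s(x)+O(\ell^2)$. Any component that meets both regions therefore meets the hyperplane $H=o+g_e^\perp$. It suffices to show that every lens $\Lambda(e')$ containing a point $x\in H$ lies in the component of $\Lambda(e)$.

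**The two edges are close on the scale of $r$.** Put $\Delta=|\xi|+|\nu|=O(\ell)$ and $\bar r=r+\Delta/10$. Consider the crossed pairs $(a,b')$ and $(a',b)$, and let

$$q_1=1-\tfrac14|a-b'|^2,\qquad q_2=1-\tfrac14|a'-b|^2 .$$

When $q_i>0$, it is the squared radius of an edge with midpoint within $\Delta$ of $o$. So (12) gives $q_1,q_2,r'^2\le\bar r^2$. Direct expansion gives

$$q_1+q_2=r^2+r'^2+\tfrac12\big(|\nu|^2-|\xi|^2\big),\qquad q_1-q_2=\langle\xi,h+h'\rangle .$$

The first identity yields $|\nu|\le|\xi|+2\bar r$. It also yields $|q_1-q_2|\le2\bar r^2-(q_1+q_2)\le2\bar r^2+|\xi|^2/2$. By the second identity, $\langle\xi,h\rangle=O(r^2+\Delta^2)$.

Since $x\in H\cap\Lambda(e')$, we have $|\langle\xi,g_e\rangle|<r'\le\bar r$. By (3), $\xi$ is within $O(\epsilon\Delta)$ of $\Pi_e$. Together these give $|\xi|\le\bar r+O(\ell)(r+\Delta)$. Therefore

$$\Delta\le2|\xi|+2\bar r\le4r+\tfrac25\Delta+O(\ell)(r+\Delta).$$

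We conclude that $\Delta\le7r$ and $r'<2r$.

**Connecting the lenses.** Let $x'$ be the orthogonal projection of $x$ onto the plane $o'+\operatorname{span}(h',g_e)$. This plane contains $a'$ and $b'$, so $x'\in\Lambda(e')$. Also $x'\in H$, since $x'-x\perp g_e$.

Write $x'=o'+t_1h'+t_2g_e$, where $t_1,t_2=O(r)$. Then $x'-o=\xi+t_1h+t_1\nu+t_2g_e$. Its component orthogonal to $\Pi_e$ has length $O(\epsilon r+r^2)$, and its component along $g_e$ is zero. Thus

$$x'=o+th+w,\qquad t=O(r),\quad w\perp h,\quad |w|=O(\ell)\,r .$$

Suppose $t\ge0$. Move from $x'$ straight toward $b'$ until the component along $h$, measured from $o$, vanishes. Since $b'-x'=-h+O(r)$, the vector $w$ changes by only $O(r^2)$ on the way. By (5), the segment stays in $\mathcal B_1(a)$ and ends in $\Lambda(e)$. By convexity it also stays in $\mathcal B_1(b')$. It therefore joins $\Lambda(e')$ to $\Lambda(e)$ inside $U_1(A)\cap U_1(B)$. If $t<0$, move toward $a'$ instead. ∎

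### C Proof of Theorem 2

**Round spheres.** The radius of $\mathcal X$ is $\mu$. A set $\sigma\subset\mathcal X$ has $R(\sigma)<\rho$ exactly when it lies in an open cap of angular radius $\arcsin(\rho/\mu)$. So $K_\rho$ is the nerve of the caps of this radius centered at the points of $D$. If $H_d(K_\rho)\ne0$, these caps cover $\mathcal X$. Their chordal radius $t$ is the smaller positive solution of $t^2-t^4/(4\mu^2)=\rho^2$, and so $t\le\rho_+$.

**Curves.** For small $\rho$, the endpoints of any edge $ab$ of $K_\rho$ bound a short arc of $\mathcal X$ along which the tangent turns by less than $\pi/4$. This arc lies in the closed ball with diameter $ab$, so its data points form a simplex. Each edge is therefore homologous to the path through the consecutive data points on its arc.

If $H_1(K_\rho)\neq0$, a nonzero cycle made of such consecutive edges exists, and their arcs cover $\mathcal X$. The arc of an edge $ab$ is contained in the image of the segment $[a,b]$ under $\pi$. By Lemma 1 this image lies in $U_{\rho_+}(D)$.

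**All other manifolds.** Take $x$ and $u_1,\dots,u_{d+2}$ from Lemma 5, and let $b_k$ be the Betti numbers of $\mathcal X$. Note that $b_0=b_d=1$.

We build a configuration in $T_x\mathcal X\cong\mathbb R^d$ from several pieces. The first is $\{u_1,\dots,u_{d+2}\}$. For each $1\le k\le d-1$, take $b_k$ copies of the vertex set of a regular $(k+1)$-simplex whose circumradius is above $1$ and whose facets have circumradius below $1$.

Choose a unit vector $g$ along which each piece has a unique lowest and a unique highest vertex. Keep the first piece fixed. Translate the others in turn, so that each lowest vertex equals the previous highest vertex plus $(2-\gamma)g$. For small $\gamma>0$, all other distances between different pieces exceed $2$.

Scale the configuration by $\rho$ and lift it to $\mathcal X$, using the points of Lemma 5 for the first piece. The lift moves each point by $O(\rho^2)$, so all the strict inequalities above persist for small $\rho$. The complex $K_\rho$ then consists of boundaries of simplices, joined in a row by single edges. It is homotopy equivalent to a wedge with $b_k$ spheres of dimension $k$ for each $1\le k\le d$. ∎

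### D Proof of Proposition 1

Take $\sigma\subset\Sigma$ from Lemma 5, with $\rho$ below the reach of $N$. Then $U_\rho(\sigma)\simeq\Sigma$.

Every critical value of $\operatorname{dist}(\cdot,\sigma)$ equals $R(\varphi)$ for some face $\varphi$, so $\rho$ is a regular value. The isotopy lemma for distance functions [16] gives $r<\rho$ and a homotopy $\phi_t$ of $U_\rho(\sigma)$ from the identity to a map into $U_r(\sigma)$, along which the distance to $\sigma$ never increases.

Let $\gamma=\sqrt{\rho^2-r^2}$, and let $\pi_N$ be the nearest-point projection onto $N$. By compactness, a sufficiently dense finite set $E\subset N$ has the following property: whenever $\operatorname{dist}(z,N)\le\rho$, every point of $E$ nearest to $z$ is within $\gamma$ of $\pi_N(z)$. Put $D=\sigma\times E$, so that

$$U_\rho(D)=\{(y,z):\operatorname{dist}(y,\sigma)^2+\operatorname{dist}(z,E)^2<\rho^2\}.$$

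Map this set to $U_\rho(\sigma)\times N$ by $(y,z)\mapsto(y,\pi_Nz)$, and map back by $(y,z)\mapsto(\phi_1y,z)$. The composite on $U_\rho(\sigma)\times N$ is homotopic to the identity through $\phi_t$.

For the other composite, first apply $\phi_t$ to $y$, and then slide $z$ straight to $\pi_Nz$. By convexity, the distance from the sliding point to $E$ never exceeds $\max(\operatorname{dist}(z,E),\gamma)$. The homotopy therefore stays in $U_\rho(D)$. Hence $U_\rho(D)\simeq\Sigma\times N$. ∎
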